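\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{htc}{HT Control}
\newcommand{\Rz}{\mathcal{R}_0}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}
\title{Sizing intensive care thresholds in a controlled pandemic: the reserve needed for global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to control an epidemic is to compute one level of restrictions from hospital occupancy, compute another from intensive care unit (ICU) occupancy, and apply the stricter one. For a constant susceptible population, Galante, Ravazzi, Garetto and Leonardi found a ratio between the ICU and hospital thresholds above which every suitably ordered pair of increasing rules is locally stable. We show, in the same model, that there is no choice of epidemic parameters for which this guarantee is global. Two rules, each globally stabilizing by itself, can satisfy all of its conditions and together turn every sufficiently small outbreak into persistent waves. We then give upper and lower bounds on the factor by which the ratio must grow to make all such pairs globally stable. A factor independent of the reproduction number $\Rz$ and of the maximal restriction level exists exactly when the ICU exit rate $\tau$ exceeds the smaller of the recovery rate $\gamma$ and the hospital exit rate $\phi$. Its least value is then $\tau/(\tau-\min\{\gamma,\phi\})$. Otherwise, for a fixed and sufficiently fast decay rate under lockdown, different from $\phi$, the factor grows as $\ln\Rz-\ln\ln\Rz+O(1)$ or as an explicit power of $\Rz$. For the first-strain COVID-19 parameters of Galante et al., it lies between $1.2$ and $2.2$.
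\end{abstract}

\section{Introduction}
During the COVID-19 pandemic, restrictions were often tied to the number of occupied beds, which is easier to measure than the number of infections. A planner has two such counts, one for ordinary wards and one for ICUs. The cautious choice seems to be to attach a rule to each count and to follow whichever rule asks for more.

This choice has a side effect. When a wave recedes, ICUs empty later than wards do. The ICU rule can therefore delay the reopening even if it plays no role at the equilibrium. In this study we ask when that delay is enough to generate the next wave, and how far the ICU thresholds must be raised to rule this out.

\subsection{Modeling epidemics in closed loop}
It is well known that a delayed reaction of the contact rate to the state of an epidemic can create oscillations \cite{dOnofrio,Wagner}. The limits that delays place on epidemic feedback are studied with linear control theory in \cite{Casella,Pates}. In \cite{AlRadhawi}, a regulated epidemic in a large population is interpreted as an integral control system.

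\subsection{Control via thresholds}
Switching laws that respect ICU capacity are designed in \cite{Berger}. Sliding-mode laws, which use derivatives of the prevalence, are shown to converge globally in the SEIR and SAIR models in \cite{Bisiacco}. De Martino and Caccioli \cite{DeMartino} obtain limit cycles from a relay with separate thresholds for closing and reopening. Our examples are close to theirs in spirit. However, our rules are continuous and memoryless, and our equilibrium is locally stable.

The closest work is that of Galante, Ravazzi, Garetto and Leonardi \cite{GRGL}, who call the stricter-of-two strategy \emph{HT control}. Their Theorem~3 shows that the equilibrium is locally stable whenever the hospital rule is the binding one there. They deduce a sizing condition, (\ref{eq:sizing}) below, that ensures this without knowledge of $\Rz$. They make no global claim. Their simulations with linear rules do show stronger oscillations when the condition is not met with some margin.

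\subsection{Control via selectors}
In process control, choosing the larger of two control signals is called override control, and sufficient conditions for its stability with linear plants are classical \cite{Glattfelder}. It is also known that two stable linear systems, joined continuously along a plane through their equilibrium, can form an unstable system \cite{Carmona}. Moreover, a locally stable feedback loop can have oscillations far from its equilibrium \cite{Leonov}. These results do not decide whether HT control is globally stable. We know of no earlier bound on the margin that it requires.

\subsection{Main contribution}
We work in the setting of the stability analysis of \cite{GRGL}, with a constant susceptible population and exponential sojourn times. Let $\gamma,\phi,\tau$ be the exit rates from the infected, hospitalized and ICU states. Let $b$ be the decay rate of infections under maximal restrictions, and put $\mu=\min\{b,\phi\}$.

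We call \emph{reserve} the factor $\theta$ by which the ICU threshold exceeds the bound of \cite{GRGL}. Thus $\theta>1$ gives local stability for all the pairs of rules admitted there. Let $\theta^\star$ be the critical reserve above which all these pairs are globally stable. We prove the following.
\begin{enumerate}
\item[i)] For all parameter values, $\theta^\star>1$. Global stability can fail even if each rule is globally stabilizing by itself, and it can fail if the two rules have the same shape.
\item[ii)] Let $\Rz\to\infty$ with $\gamma,\phi,\tau,b$ fixed. If $\tau>\mu$, then $\theta^\star\to\tau/(\tau-\mu)$. If $b\ne\phi$, then $\theta^\star=\ln\Rz-\ln\ln\Rz+O(1)$ when $\tau=\mu$, and $\theta^\star$ has exact order $\Rz^{1-\tau/\mu}$ when $\tau<\mu$.
\item[iii)] If $\Rz$ and the maximal restriction level are arbitrary, the necessary and sufficient sizing condition is that of \cite{GRGL} with $\tau$ replaced by $\tau-\min\{\gamma,\phi\}$, which must be positive, and with equality allowed.
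\item[iv)] With a fixed reserve below the limit of $\theta^\star$, adding an ICU rule to a hospital rule can multiply the long-run death rate by a factor of order at least $\Rz/\ln\Rz$. The factor is always $O(\Rz)$.
\end{enumerate}
The counterexamples use steep rules, as in a policy based on alert levels. We also give a criterion for rules of bounded slope. It proves that the linear design recommended in \cite{GRGL} is globally stable for the first-strain parameters used there.

\subsection{Outline of the paper}
Sections \ref{sec:model} and \ref{sec:control} describe the model and the control. Section \ref{sec:upper} gives sufficient reserves. Section \ref{sec:lower} constructs persistent waves and derives the matching lower bounds. Section \ref{sec:reference} treats the COVID-19 scenario, and Section \ref{sec:conc} concludes. The Appendix contains the proof of the construction.

\section{Base model}\label{sec:model}
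Following \cite{GRGL}, a population of size $N$ is divided into classes by contact rate $r$ and death probability $p$, with distribution $f_{r,p}$. An infected individual is later hospitalized with probability $p^{IH}_{r,p}$. A hospitalized one enters the ICU with probability $p^{HT}_{r,p}$. Restrictions divide the rate of new infections by $\rho(t)\ge1$.

\begin{ass}\label{ass:S}
The susceptible population is constant, $S_{r,p}=Nf_{r,p}$. The infected, hospitalized and ICU populations have the class composition of their inflows. These compositions are proportional to $rf_{r,p}$, $rf_{r,p}p^{IH}_{r,p}$ and $rf_{r,p}p^{IH}_{r,p}p^{HT}_{r,p}$, respectively.
\end{ass}

The second part holds at all times if it holds initially, and it is void for a single class. Assumption \ref{ass:S} is in force throughout. The number of infected contacts $\widetilde I=\sum_{r,p}rI_{r,p}$ and the total occupancies $H$ and $T$ then satisfy
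\begin{align}\begin{split}\label{eq:model}
\dot{\widetilde I}&=\gamma\left(\Rz/\rho-1\right)\widetilde I,\\
\dot H&=\gamma\pi_H\widetilde I-\phi H,\qquad \dot T=\phi\pi_TH-\tau T,
\end{split}\end{align}
where
\[
\pi_H=\frac{\EX[r\,p^{IH}_{r,p}]}{\EX[r^2]},\qquad
\pi_T=\frac{\EX[r\,p^{IH}_{r,p}p^{HT}_{r,p}]}{\EX[r\,p^{IH}_{r,p}]}.
\]
All parameters are positive. While ICUs are not saturated, the death rate is a fixed multiple of $T$.

\section{Epidemic control}\label{sec:control}
\subsection{Admissible rules}
Fix a maximal restriction level $\rho_{\max}$ with $1<\Rz<\rho_{\max}$, and thresholds $H_{\max}$ and $T_{\max}$ within the available capacities.

\begin{htc}[\cite{GRGL}]
The applied level is $\rho=\max\{\rho_H(H),\rho_T(T)\}$. The rule $\rho_H$ is $C^1$ with positive derivative on $[0,H_{\max}]$, where it increases from $1$ to $\rho_{\max}$, and it is constant afterwards. The same holds for $\rho_T$ on $[0,T_{\max}]$.
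\end{htc}

We call a pair of rules \emph{admissible} if it satisfies the two design conditions of \cite[Sec.~V]{GRGL}:
\begin{gather}
\rho_H(uH_{\max})\ge\rho_T(uT_{\max}),\qquad 0\le u\le1,\label{eq:order0}\\
T_{\max}>\frac{\phi\pi_T}{\tau}H_{\max}.\label{eq:sizing}
\end{gather}
Its \emph{reserve} is $\theta=\tau T_{\max}/(\phi\pi_TH_{\max})>1$.

\subsection{Normalized dynamics}
Put $H^*=\rho_H^{-1}(\Rz)$, $\widetilde I^*=\phi H^*/(\gamma\pi_H)$ and $T^*=\phi\pi_TH^*/\tau$. In the variables $x=\widetilde I/\widetilde I^*$, $y=H/H^*$, $z=T/T^*$, system (\ref{eq:model}) becomes
\begin{equation}\label{eq:sys}
\dot x=g\,x,\qquad \dot y=\phi(x-y),\qquad \dot z=\tau(y-z),
\end{equation}
with $g=\min\{g_H(y),g_T(z)\}$. Here $g_H(y)=\gamma(\Rz/\rho_H(H^*y)-1)$, and $g_T$ is defined in the same way. The growth rate $g$ lies in $[-b,a]$, where
\[
a=\gamma(\Rz-1),\qquad b=\gamma(1-\Rz/\rho_{\max}).
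\]

Admissible pairs with reserve $\theta$ correspond to the following pairs $(g_H,g_T)$. For some $y_{\max}>1$, the two functions decrease from $a$ to $-b$ on $[0,y_{\max}]$ and $[0,\theta y_{\max}]$, respectively. They are $C^1$ with negative derivative there, and constant afterwards. Finally,
\begin{equation}\label{eq:order}
g_H(1)=0,\qquad g_T(\theta u)\ge g_H(u)\quad\text{for all }u\ge0.
\end{equation}

Since $g_T(1)\ge g_H(1/\theta)>0$, only the hospital rule acts near $(1,1,1)$. The characteristic polynomial there is $(\zeta+\tau)(\zeta^2+\phi\zeta+\phi|g_H'(1)|)$, so the equilibrium is locally exponentially stable. This is the guarantee of \cite{GRGL}.

We consider solutions with $x(0)>0$ and $y(0),z(0)\ge0$. They exist for all $t\ge0$ and are positive for $t>0$. A pair is \emph{globally stable} if all of them converge to $(1,1,1)$. The \emph{critical reserve} $\theta^\star$ is the supremum of the reserves of the admissible pairs that are not globally stable. It depends only on $a,b,\phi,\tau$.

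\section{Reserves that guarantee global stability}\label{sec:upper}
Recall that $\mu=\min\{b,\phi\}$, and define
\[
P(w)=\tau+(\mu-\tau)w,\qquad
\Theta=\begin{cases}\tau/(\tau-\mu),&\tau>\mu,\\ \infty,&\tau\le\mu.\end{cases}
\]
For $w>0$, we have $P(w)>0$ exactly when $w<\Theta$. Along a solution we write
\[
w=\frac zy,\quad q=-\frac{\dot y}{y}=\phi\Big(1-\frac xy\Big),\quad
q_0=-\frac{\dot z}{z}=\tau\Big(1-\frac1w\Big),
\]
so that $\dot w=w(q-q_0)=\tau(1-w)+qw$.

\subsection{An energy balance}
The two lemmas below hold for admissible pairs. They also hold for $g_T\equiv a$, which describes the hospital rule acting alone.

\begin{lemma}[Long-run bounds]\label{lem:apriori}
For every solution:
\begin{enumerate}
\item[(a)] the upper limits of $x$, $y$ and $z$ are at most $1+a/\phi$;
\item[(b)] $y$ does not tend to $0$;
\item[(c)] there is $t_0>0$ such that $q\le\mu$, $w<\Theta$ and $q_0<\mu$ for all $t\ge t_0$.
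\end{enumerate}
\end{lemma}
\begin{proof}
(a) The ratio $u=y/x$ satisfies $\dot u=\phi-(\phi+g)u$, so $\liminf u\ge\phi/(\phi+a)$. Fix $B>1+a/\phi$. For some $\varepsilon>0$ and all large $t$, the inequality $x\ge B$ implies $y\ge1+\varepsilon$, and hence $g\le g_H(1+\varepsilon)<0$. Thus $x\le B$ eventually. The bounds on $y$ and $z$ follow from (\ref{eq:sys}).

(b) If $y\to0$, then $z\to0$ and $g\to a$. This gives $x\to\infty$, contrary to (a).

(c) We always have $q<\phi$, and $\dot q=-(\phi-q)(g+q)$ is negative when $q>b$. Hence $q\le b$ persists once it holds. By (b), it holds at some time. From then on $q\le\mu$ and $\dot w\le P(w)$, so $w<\Theta$ also persists once it holds. This inequality is equivalent to $q_0<\mu$. If it never held, we would have $y<z$ and $\dot z\le-\mu z$ at all large times, contrary to (b).
\end{proof}

Introduce
\[
\Delta(x,y)=\phi(x-y)\ln\frac xy,\quad c=g_T(z),\quad E=\Big(\frac z\theta-y\Big)^+ .
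\]
The function $c(t)$ is Lipschitz. Where $E>0$ we have $z>y$, so $\dot c\ge0$ almost everywhere on that set. The next proof shows that $\Delta$ is the rate at which the hospital loop dissipates energy, and that the ICU rule supplies energy at rate at most $E\dot c/\phi$.

\begin{lemma}[Convergence criterion]\label{lem:energy}
Suppose that a solution satisfies, for some $\eta<1$ and $C<\infty$,
\begin{equation}\label{eq:crit}
\frac1\phi\int_{t_0}^tE\,\dot c\le C+\eta\int_{t_0}^t\Delta(x,y)\qquad\text{for all }t\ge t_0 .
\end{equation}
Then it converges to $(1,1,1)$.
\end{lemma}
\begin{proof}
For $c\in[-b,a]$, let $g_H^{-1}(c)$ be the preimage of $c$ in $[0,y_{\max}]$. Set
\[
G(y,c)=-\int_1^yg_H(u)\dd u-\int_y^\infty\big(g_H(u)-c\big)^+\dd u .
\]
This function is $C^1$, with
\[
\partial_yG=-\min\{g_H(y),c\},\qquad \partial_cG=\big(g_H^{-1}(c)-y\big)^+ .
\]
Along the solution $\partial_yG=-g$. Also $g_H^{-1}(c)\le z/\theta$ by (\ref{eq:order}), so $0\le\partial_cG\le E$. A direct computation gives
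\[
\ddt\Big(x-y-y\ln\frac xy\Big)=g\,(x-y)-\Delta(x,y).
\]
Therefore $U=x-y-y\ln(x/y)+G(y,c)/\phi$ satisfies
\[
\dot U\le-\Delta(x,y)+E\,\dot c/\phi
\]
almost everywhere.

Since $x-y-y\ln(x/y)\ge0$ and $y$ is bounded, $U$ is bounded below. So (\ref{eq:crit}) implies $\int^\infty\Delta<\infty$. We have $\Delta\ge\phi(x-y)^2/\max\{x,y\}$, and $x$, $y$ and their derivatives are bounded. Hence $x-y\to0$.

The $\omega$-limit set is compact, connected, invariant and contained in $\{x=y\}$. On a complete orbit in this set, $\dot y=0$, so $x=y$ is constant. Boundedness in backward time then forces $z=y$. Thus the set consists of equilibria $(u,u,u)$. At such a point $g=g_H(u)$ by (\ref{eq:order}), so $u\in\{0,1\}$. Connectedness and Lemma \ref{lem:apriori}(b) leave only $u=1$.
\end{proof}

For $g_T\equiv a$ we have $\dot c=0$, so the hospital rule alone is always globally stable. That case is the classical energy argument for a damped oscillator. What remains is to bound the energy supplied by the ICU rule.

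\subsection{Arbitrary admissible rules}
The ICU rule acts only after the ratio $w$ has risen above $\theta$, and raising $w$ dissipates energy. We quantify this with a storage function in the sense of Willems \cite{Willems}. Let $F$ be the solution on $[1,\Theta)$ of
\begin{equation}\label{eq:F}
F'(w)=\frac{\mu}{P(w)}F(w)+\frac{w-1}{w^2},\qquad F(1)=0,
\end{equation}
and put
\begin{equation}\label{eq:thetabar}
\bar\theta=\sup_{1\le w<\Theta}\ \frac{w}{1+4\tau F(w)/(a+b)} .
\end{equation}
Since $F$ is strictly increasing, $\bar\theta<\Theta$ when $\Theta$ is finite. When $\Theta=\infty$, equation (\ref{eq:F}) gives, for $w\ge2$,
\begin{equation}\label{eq:Fgrowth}
F(w)\ge\begin{cases}F(2)\,e^{w-2},&\tau=\mu,\\ F(2)\big(P(w)/P(2)\big)^{\mu/(\mu-\tau)},&\tau<\mu.\end{cases}
\end{equation}
Both bounds are superlinear. Hence $\bar\theta<\Theta$ in all cases.

\begin{theorem}[Sufficient reserve]\label{thm:upper}
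Every admissible pair with reserve $\theta>\bar\theta$ is globally stable.
\end{theorem}
\begin{proof}
Let $t\ge t_0$ and $w>1$. Then $q_0>0$ and
\[
\mu\dot w-qP(w)=\tau(w-1)(q-\mu)\le0 .
\]
Using (\ref{eq:F}), we obtain
\begin{align*}
\ddt\big(yF(w)\big)&=yF(w)\frac{\mu\dot w-qP(w)}{P(w)}+\frac y\tau\,q_0(q-q_0)\\
&\le\frac{y\,(q^+)^2}{4\tau}.
\end{align*}
On the other hand, $\Delta(x,y)=-yq\ln(1-q/\phi)\ge y(q^+)^2/\phi$. Hence
\begin{equation}\label{eq:storage}
\frac{4\tau}{\phi}\,\ddt\big(yF(w)\big)\le\Delta(x,y).
\end{equation}

The function $E=y(w/\theta-1)^+$ vanishes when $w\le1$. Let $J$ be a connected component of $\{t>t_0:w>1\}$, with left endpoint $t_J$. On $J$ the variable $z$ decreases. So $c$ is nondecreasing on $J$, and its total increase there is at most $a+b$.

If $t_J=t_0$, then $J$ contributes at most $(a+b)\sup z/\phi$ to the left side of (\ref{eq:crit}). Otherwise $w(t_J)=1$, and (\ref{eq:thetabar}) and (\ref{eq:storage}) give, for each $t'\in J$,
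\[
\frac{a+b}{\phi}E(t')\le\frac{\bar\theta}{\theta}\,\frac{4\tau}{\phi}\,y(t')F(w(t'))\le\frac{\bar\theta}{\theta}\int_{t_J}^{t'}\Delta .
\]
With $J_t=J\cap[t_0,t]$, it follows that
\[
\frac1\phi\int_{J_t}E\,\dot c\le\frac{a+b}{\phi}\sup_{J_t}E\le\frac{\bar\theta}{\theta}\int_{J_t}\Delta .
\]
Summing over the components proves (\ref{eq:crit}) with $\eta=\bar\theta/\theta$.
\end{proof}

\subsection{ICU rules of bounded slope}
A smaller reserve can be enough if the ICU rule reacts gradually.

\begin{theorem}[Bounded slope]\label{thm:slope}
Let $k\ge1$. An admissible pair is globally stable if $z|g_T'(z)|\le k\tau$ on $[0,\theta y_{\max}]$ and
\begin{equation}\label{eq:slope}
1-\frac1\theta>\frac\phi\tau\Big(1-\frac{1+\ln k}{k}\Big).
\end{equation}
In particular, every $\theta>1$ is sufficient when $k=1$.
\end{theorem}
\begin{proof}
Put $v=1-q_0/\phi$ and $\bar x=vz=z+\dot z/\phi$. Both are positive for $t\ge t_0$, by Lemma \ref{lem:apriori}(c). From (\ref{eq:sys}),
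\[
\ddt(\bar x,z)=\tau\big((x,y)-(\bar x,z)\big).
\]
The function $\Delta$ is jointly convex, being a multiple of a sum of two relative entropies. Therefore $\ddt\Delta(\bar x,z)\le\tau(\Delta(x,y)-\Delta(\bar x,z))$. Since $\Delta\ge0$, integration gives
\begin{equation}\label{eq:filter}
\int_{t_0}^t\Delta(\bar x,z)\le C+\int_{t_0}^t\Delta(x,y).
\end{equation}

Choose $k'>k$ for which (\ref{eq:slope}) still holds. The inequality $-\ln v\ge1+\ln k'-k'v$ yields
\begin{align*}
-\phi\ln v&\ge k'q_0-\phi(k'-1-\ln k')\\
&\ge k'\big(q_0-\tau(1-1/\theta)\big)=k'\tau(1/\theta-1/w).
\end{align*}
Where $E>0$, we have $E=z(1/\theta-1/w)$, $q_0>0$ and $\dot c\le k\tau q_0$. Since $\Delta(\bar x,z)=-zq_0\ln v$, we obtain $E\dot c/\phi\le(k/k')\Delta(\bar x,z)$. Together with (\ref{eq:filter}), this proves (\ref{eq:crit}) with $\eta=k/k'$.
\end{proof}

\section{Reserves that allow persistent waves}\label{sec:lower}
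The examples rest on the following mechanism. After a wave, hospital occupancy returns to its target while ICU occupancy is still high. The ICU rule holds infections down a little longer, and the wards continue to empty. When restrictions are finally lifted, infections grow freely until the wards fill up again. By then they may be as numerous as at the start.

\subsection{From one wave to infinitely many}
A \emph{test wave} with parameters $\beta\in(0,b]$, $m>1$ and $s>0$ is the following open-loop solution $(\hat x,\hat y,\hat z)$ of (\ref{eq:sys}).
\begin{itemize}
\item Start at $(m,1,0)$ and use $g=-\beta$ until $\hat y$ returns to $1$. Call this time $L$, and call the state reached $(x_1,1,z_1)$.
\item Then use $g=0$ for a time $s$. Call the state reached $(x_1,y_2,z_2)$.
\end{itemize}
Under $g=-\beta$, the difference $x-y$ can change sign only from positive to negative, and $y\to0$. So $L$ is well defined and $x_1=me^{-\beta L}<1$. In the second stage $\hat y\ge x_1$, and we have
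\begin{align}\begin{split}\label{eq:hold}
1-y_2&=(1-x_1)(1-e^{-\phi s}),\\
z_2&\ge x_1+(z_1-x_1)e^{-\tau s}\ge z_1e^{-\tau s}.
\end{split}\end{align}

Free growth, $g=a$, conserves the quantity
\[
K(x,y)=\Big(y-\frac{\phi}{a+\phi}\,x\Big)x^{\phi/a}.
\]
This function increases in $y$, and $\partial_xK=(\phi/a)x^{\phi/a-1}(y-x)$. We call the test wave \emph{regenerating} if
\begin{equation}\label{eq:regen}
K(x_1,y_2)<K(m,1).
\end{equation}
This means that free growth from its final state comes back to $y=1$ with $x>m$.

\begin{proposition}[Persistent waves]\label{prop:waves}
Suppose that a test wave is regenerating, and let $1<\theta<z_2$. Then there is an admissible pair with reserve $\theta$ of each of the following types:
\begin{enumerate}
\item[(A)] each rule, used alone, has a globally asymptotically stable positive equilibrium;
\item[(B)] the rules have the same shape, that is, equality holds in (\ref{eq:order0}).
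\end{enumerate}
For both pairs, (\ref{eq:sys}) has a nonconstant periodic solution. Moreover, for all sufficiently small $\varepsilon>0$, the solution from $(\varepsilon,0,0)$ has $x\ge m$ at arbitrarily large times and $x<1$ at arbitrarily large times. It keeps $\ln x$ bounded and $T<T_{\max}$, and
\begin{equation}\label{eq:avg}
\liminf_{t\to\infty}\frac1t\int_0^tx\ \ge\ \frac{m-1}{C(1+1/a)\ln(2+a/\phi)},
\end{equation}
where $C$ depends only on $b,\beta,\phi,\tau,\theta$.
\end{proposition}
The proof is given in the Appendix. In particular, every regenerating test wave with $z_2>1$ gives $\theta^\star\ge z_2$.

\subsection{The critical reserve}
We write $f\asymp h$ if $f/h$ stays between two positive constants.

\begin{theorem}[Critical reserve]\label{thm:main}
For all $\gamma,\phi,\tau>0$ and $1<\Rz<\rho_{\max}$,
\[
1<\theta^\star\le\bar\theta<\Theta .
\]
Now fix $\gamma,\phi,\tau$ and the ratio $\rho_{\max}/\Rz$, so that $b$ is fixed, and let $\Rz\to\infty$. Then $\theta^\star\to\Theta$. If in addition $b\ne\phi$, then
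\begin{align*}
\theta^\star&=\ln\Rz-\ln\ln\Rz+O(1)&&\text{when }\tau=\mu,\\
\theta^\star&\asymp\Rz^{\,1-\tau/\mu}&&\text{when }\tau<\mu .
\end{align*}
All these statements remain true if only pairs of type (A), or only pairs of type (B), are considered.
\end{theorem}
\begin{proof}
The bound $\theta^\star\le\bar\theta$ is Theorem \ref{thm:upper}. All lower bounds will come from Proposition \ref{prop:waves}, which accounts for the last sentence.

\emph{Step 1: explicit test waves.} Let $\beta\ne\phi$, $\lambda=\min\{\beta,\phi\}$ and $\nu=|\phi-\beta|$. On $[0,L]$,
\[
\hat y(t)=e^{-\phi t}+\frac{m\phi}{\nu}e^{-\lambda t}(1-e^{-\nu t}).
\]
So any duration $L>0$ is obtained by choosing
\begin{equation}\label{eq:m}
m=\frac{\nu(1-e^{-\phi L})}{\phi(1-e^{-\nu L})}\,e^{\lambda L}.
\end{equation}
This value exceeds $1$, since otherwise $\hat y<1$ for all $t>0$. The function $\hat y$ is a combination of $e^{-\lambda t}$ and $e^{-(\lambda+\nu)t}$ that equals $1$ at $0$ and at $L$. Therefore
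\begin{align*}
\hat y(t)&=e^{-\lambda t}\Big[1+(e^{\lambda L}-1)\frac{1-e^{-\nu t}}{1-e^{-\nu L}}\Big]\\
&\ge e^{\lambda(L-t)}(1-e^{-\nu t}),
\end{align*}
and hence
\begin{equation}\label{eq:z1}
z_1\ge\int_0^L\tau e^{(\lambda-\tau)u}\big(1-e^{-\nu(L-u)}\big)\dd u .
\end{equation}

\emph{Step 2: $\theta^\star>1$.} Fix $a,b,\phi,\tau$. Let $\beta\to0$ and $L=\beta^{-1/3}$, so that terms exponentially small in $L$ are $o(\beta)$. By (\ref{eq:m}) and (\ref{eq:z1}),
\begin{gather*}
m=1+O(\beta^{2/3}),\qquad x_1=1-\beta/\phi+o(\beta),\\
z_1\ge1+\beta/\tau+o(\beta).
\end{gather*}
Fix $s>0$ with $(1/\tau+1/\phi)e^{-\tau s}>1/\phi$. For small $\beta$, (\ref{eq:hold}) gives $z_2>1$ and $1-y_2\asymp\beta$. The smooth function $K(\cdot,1)$ has its maximum at $1$, so
\begin{align*}
K(x_1,y_2)&\le K(1,1)-(1-y_2)x_1^{\phi/a},\\
K(m,1)&=K(1,1)-O(\beta^{4/3}).
\end{align*}
Thus (\ref{eq:regen}) holds for small $\beta$.

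\emph{Step 3: lower bounds for large $\Rz$.} Note that $a\asymp\Rz$. We have $K(x_1,y_2)<y_2$. If $m\le a(1-y_2)/\phi$, then $K(m,1)\ge1-m\phi/a\ge y_2$, so the wave is regenerating.

Fix $\beta\ne\phi$. As $L\to\infty$, (\ref{eq:m}) gives $m\sim(\nu/\phi)e^{\lambda L}$ and $x_1\to1-\lambda/\phi$. By (\ref{eq:hold}), $1-y_2\asymp s$ uniformly for $s\in(0,1]$ and large $L$. Hence there is $C_0=C_0(\beta,\phi)>0$ such that the choice
\begin{equation}\label{eq:L}
e^{\lambda L}=C_0\,a\,s
\end{equation}
gives a regenerating wave whenever $s\le1$ and $as$ is large enough. We use this in three ways.

First, let $1<\theta<\Theta$. Fix $\beta<\min\{\mu,\tau\}$ and $s\le1$ such that $e^{-\tau s}\tau/(\tau-\beta)>\theta$. As $a\to\infty$, the right side of (\ref{eq:z1}) tends to $\tau/(\tau-\beta)$. So for all large $a$ there is a regenerating wave with
\begin{equation}\label{eq:fixed}
z_2>\theta\qquad\text{and}\qquad m\asymp a .
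\end{equation}
This proves $\theta^\star\to\Theta$.

Second, let $\tau=\mu$ and $b\ne\phi$. Take $\beta=b$, so that $\lambda=\mu$, and take $s=1/\ln a$. By (\ref{eq:z1}), $z_1\ge\mu L-\mu/\nu$. Then (\ref{eq:hold}) and (\ref{eq:L}) give
\begin{align*}
z_2&\ge\Big(1-\frac{\tau}{\ln a}\Big)\big(\ln a-\ln\ln a-O(1)\big)\\
&=\ln a-\ln\ln a-O(1).
\end{align*}

Third, let $\tau<\mu$ and $b\ne\phi$. Take $\beta=b$ and $s=1$, and restrict the integral in (\ref{eq:z1}) to $[L-2,L-1]$. Then $z_2$ is at least a constant times $e^{(\mu-\tau)L}\asymp a^{1-\tau/\mu}$.

\emph{Step 4: upper bounds for large $\Rz$.} Values $w\le2$ contribute at most $2$ to the supremum in (\ref{eq:thetabar}). For $w\ge2$ we use (\ref{eq:Fgrowth}).

If $\tau=\mu$, the denominator in (\ref{eq:thetabar}) is at least $1+\epsilon e^w$, with $\epsilon\asymp1/a$. Let $W$ solve $\epsilon We^W=1$. Then
\[
w\le W+e^{w-W}=W(1+\epsilon e^w),
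\]
so $\bar\theta\le\max\{2,W\}=\ln a-\ln\ln a+O(1)$.

If $\tau<\mu$, the denominator is at least $1+\epsilon w^\alpha$, with $\alpha=\mu/(\mu-\tau)>1$ and $\epsilon\asymp1/a$. Since $u\le1+u^\alpha$ for $u\ge0$, we get $w/(1+\epsilon w^\alpha)\le\epsilon^{-1/\alpha}\asymp a^{1-\tau/\mu}$.
\end{proof}

Condition (\ref{eq:sizing}) is attractive because it involves neither $\Rz$ nor $\rho_{\max}$. Its exact global counterpart is the following.

\begin{corollary}[Sizing without knowledge of $\Rz$]\label{cor:sizing}
Fix $\gamma,\phi,\tau,\pi_T$ and thresholds satisfying (\ref{eq:sizing}). All admissible pairs are globally stable, for all $\Rz$ and $\rho_{\max}$ with $1<\Rz<\rho_{\max}$, if and only if $\tau>\min\{\gamma,\phi\}$ and
\[
T_{\max}\ge\frac{\phi\,\pi_T}{\tau-\min\{\gamma,\phi\}}\,H_{\max}.
\]
\end{corollary}
\begin{proof}
We always have $\mu\le\min\{\gamma,\phi\}$. So the stated conditions give $\theta\ge\Theta>\bar\theta$, and Theorem \ref{thm:upper} applies. If they fail, there is $b<\min\{\gamma,\phi,\tau\}$ with $\tau/(\tau-b)>\theta$. Choose $\rho_{\max}/\Rz$ to give this $b$, take $\Rz$ large, and apply Proposition \ref{prop:waves} to the wave in (\ref{eq:fixed}). Setting $H^*=H_{\max}/y_{\max}$ gives the prescribed thresholds.
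\end{proof}

\subsection{Social and economic cost of the ICU rule}
In any given state, adding the ICU rule can only tighten restrictions. Over time, it can nevertheless increase the number of deaths by a large factor.

\begin{corollary}[Cost of an insufficient reserve]\label{cor:cost}
Fix $\gamma,\phi,\tau,b$ and $1<\theta<\Theta$. There is $C_1>0$ such that, for all large $\Rz$, some pair of type (A) with reserve $\theta$ has the following properties along every solution from $(\varepsilon,0,0)$ with $\varepsilon$ small enough.
\begin{itemize}
\item The long-run average death rate is at least $C_1\Rz/\ln\Rz$ times that of the hospital rule alone.
\item For every continuous, increasing and convex economic cost $\mathfrak C(\rho)$, the long-run average cost is at least that of the hospital rule alone.
\end{itemize}
Conversely, no admissible pair multiplies the long-run average ICU occupancy by more than $1+\gamma(\Rz-1)/\phi$.
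\end{corollary}
\begin{proof}
Under the hospital rule alone, $z\to1$ and $\rho\to\Rz$. For a bounded solution of (\ref{eq:sys}), the averages of $x$ and $z$ over $[0,t]$ differ by $O(1/t)$. The first claim thus follows from (\ref{eq:avg}) and (\ref{eq:fixed}).

Since $\ln x$ is bounded, the average of $\Rz/\rho$ tends to $1$. The second claim follows from Jensen's inequality for the convex function $u\mapsto\mathfrak C(\Rz/u)$, as in \cite[Prop.~1]{GRGL}. The converse is Lemma \ref{lem:apriori}(a).
\end{proof}

\section{The COVID-19 reference scenario}\label{sec:reference}
For the first strain, \cite{GRGL} takes $\Rz=6$, $\rho_{\max}=15$, $1/\gamma=8$ days and $1/\phi=1/\tau=16$ days. It reports $\phi\pi_T/\tau=0.331$, so that $T_{\max}/H_{\max}=0.331\,\theta$. With 16 days as the unit of time,
\[
\phi=\tau=\mu=1,\qquad\gamma=2,\qquad a=10,\qquad b=1.2 .
\]
This is the logarithmic case of Theorem \ref{thm:main}. By Corollary \ref{cor:sizing}, no ratio of thresholds works for all $\Rz$ and $\rho_{\max}$ with these sojourn times.

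\begin{proposition}[Reference scenario]
For these parameters, $1.2<\theta^\star\le2.2$. An admissible pair with a linear ICU rule is globally stable as soon as $\theta\ge1.43$.
\end{proposition}
\begin{proof}
\emph{Lower bound.} Take $\beta=1/2$, $m=7/2$ and $s=\ln(3/2)$. In the first stage of the test wave,
\[
\hat y=7e^{-t/2}-6e^{-t},\qquad \hat z=14(e^{-t/2}-e^{-t})-6te^{-t}.
\]
Hence $L=2\ln6$, $x_1=7/12$ and $z_1=35/18-(\ln6)/3>1.347$. The second stage gives $y_2=31/36$ and
\[
z_2=x_1+e^{-s}\big(z_1-x_1+(1-x_1)s\big)>1.204 .
\]
Finally, $K(x_1,y_2)/K(m,1)=(32/27)\,6^{-1/10}$. This is less than $1$, because $10\ln(32/27)<1.7<\ln6$.

\emph{Upper bound.} By (\ref{eq:thetabar}), it suffices to show $F(w)\ge\frac{14}{11}(w-2.2)$ for $w\ge2$. Here $F'=F+(w-1)/w^2$. Using $e^{2-u}\ge3-u$, we get
\[
F(2)\ge\int_1^2\frac{(3-u)(u-1)}{u^2}\dd u=4\ln2-\frac52>0.27 .
\]
On $[2,3.6]$ we have $(w-1)/w^2\ge0.2$, and so
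\[
F(w)\ge0.47e^{w-2}-0.2\ge0.47e\,(w-2)-0.2 .
\]
Since $0.47e>14/11$, the required inequality holds on this interval. Beyond it, $F'\ge F(3.6)>14/11$.

\emph{Linear rule.} If $\rho_T=1+\ell z$ up to saturation, then
\[
z|g_T'(z)|=\frac{\gamma\Rz\,\ell z}{(1+\ell z)^2}\le\frac{\gamma\Rz}{4}=3 .
\]
With $k=3$, condition (\ref{eq:slope}) reads $\theta>3/(1+\ln3)=1.429\ldots$
\end{proof}

In terms of thresholds, any ratio $T_{\max}/H_{\max}$ above $0.331$ gives local stability. The ratio $0.397$ still allows persistent waves in which infections reach at least $3.5$ times their target. In the example of type (A), restrictions cycle through levels close to $\rho=1$, $8$ and $6$. A ratio of $0.73$ gives global stability for all admissible rules. The ratio $1/2$, selected in \cite{GRGL} by simulating linear rules, corresponds to $\theta\approx1.51$ and is globally stable for those rules.

\section{Conclusions}\label{sec:conc}
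The sizing condition of \cite{GRGL} compares ICU and hospital occupancy at rest. Global stability depends on how they compare while a wave recedes. If ICUs can empty faster than the wards ever do in the long run, a bounded reserve is enough. Otherwise the reserve needed by the worst admissible pair grows without bound with $\Rz$. Testing the two rules separately does not reveal the problem.

Our results assume a constant susceptible population and exponential sojourn times, and they concern convergence rather than the avoidance of overflow. We have not determined $\theta^\star$ exactly for finite $\Rz$, nor its rate of growth when $\tau\le b=\phi$. We also leave open whether linear rules need any reserve beyond $\theta>1$ in the reference scenario.

\appendices
\section{Proof of Proposition \ref{prop:waves}}
We first study discontinuous step rules, and then approximate them by admissible ones.

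\subsection{A trapping rectangle for step rules}
Put $\beta'=0$ for type (A) and $\beta'=\beta$ for type (B). Consider (\ref{eq:sys}) with
\begin{equation}\label{eq:step}
g=\begin{cases}-\beta,&y>1\quad\text{(lockdown)},\\ -\beta',&y<1,\ z>\theta\quad\text{(holding)},\\ a,&y<1,\ z<\theta\quad\text{(free growth)}.\end{cases}
\end{equation}

Since $y_2>x_1$, we have $K(m,1)>K(x_1,y_2)>0$, so $m<1+a/\phi$. In the second stage of the test wave $\hat y\le1<\theta<z_2$. Hence $\hat z>\theta$ throughout that stage, and in particular $z_1>\theta$. Also $\theta<z_2\le m$. Let $M=2+a/\phi$ and
\[
\Sigma=[m,M]\times\{1\}\times[0,\theta].
\]
We show that a solution starting in $\Sigma$ passes through the three phases in order and returns to the relative interior of $\Sigma$.

\emph{Lockdown.} Initially $\dot y>0$. Shift time so that $x(0)=m$. Up to that moment $x>1$, so $y(0)\ge1$. Thus $y\ge\hat y$ on $[0,L]$, and the lockdown ends at a time $L'\ge L$, with $x(L')\le x_1<1$.

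For $0\le u\le L$ we have $x(L'-u)\le\hat x(L-u)$. Integrating backward from $y(L')=\hat y(L)=1$ gives
\begin{align*}
y(L'-u)&=e^{\phi u}-\phi\int_0^ue^{\phi(u-v)}x(L'-v)\dd v\\
&\ge\hat y(L-u).
\end{align*}
Therefore $z(L')\ge\int_0^L\tau e^{-\tau u}\hat y(L-u)\dd u=z_1>\theta$.

\emph{Holding.} Now $x$ is nonincreasing, so $x\le x_1$ and $x<y$ persist. Both $y$ and $z$ have negative derivative, and $z$ reaches $\theta$ in finite time. Use $y$ as the independent variable. During this phase, as long as $y\ge y_2$,
\[
\frac{\mathrm dz}{\mathrm dy}=\frac{\tau(z-y)}{\phi(y-x)}\le\frac{\tau(z-y)}{\phi(y-x_1)} .
\]
The second stage of the test wave satisfies this relation with equality. Comparing the two solutions downward from $y=1$, we get $z\ge\hat z>\theta$ at equal values of $y\ge y_2$. So the phase ends at a point $(x',y',\theta)$ with $x'\le x_1$ and $x'<y'<y_2$.

\emph{Free growth.} The variable $z$ falls below $\theta$ and stays there while $y\le1$. Since $x$ grows exponentially, $y$ returns to $1$, at a point where $x=x''\ge1$. By the conservation and monotonicity properties of $K$,
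\begin{align*}
0<K(x'',1)=K(x',y')&<K(x',y_2)\\
&\le K(x_1,y_2)<K(m,1).
\end{align*}
The function $K(\cdot,1)$ decreases on $[1,\infty)$ and vanishes at $1+a/\phi$. Hence $m<x''<1+a/\phi$. At the return point also $0<z<\theta$, as required.

Each crossing of $y=1$ occurs with $\dot y\ne0$, and the end of holding occurs with $\dot z\ne0$.

\emph{Duration.} All coordinates are at most $M$. At time $t$ after the start of the lockdown, $y\le(1+M\phi t)e^{-\min\{\beta,\phi\}t}$. So the lockdown lasts $O(\ln M)$. Holding lasts at most $\tau^{-1}\ln(M/(\theta-1))$. If these two phases together last $t'$, free growth lasts at most $(\ln M+\beta t')/a$. The return time is therefore at most
\[
t_*=C'(1+1/a)\ln M,
\]
where $C'$ depends only on $\beta,\phi,\tau,\theta$.

\subsection{Admissible approximations}
For large $n$, take $y_{\max}=n^2+1$ and choose a hospital rule with
\begin{gather*}
g_H^n(1)=0,\qquad g^n_H\ge a-1/n\ \text{ on }[0,1-1/n],\\
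|g_H^n+\beta|\le1/n\ \text{ on }[1+1/n,n^2].
\end{gather*}
For type (B), set $g_T^n(\theta u)=g_H^n(u)$. For type (A), set
\begin{equation}\label{eq:typeA}
g_T^n(\theta u)=\frac1n\ln\frac nu,\qquad 1\le u\le n^2 .
\end{equation}
For large $n$, these values lie strictly between $g_H^n(u)$ and $a$. So $u\mapsto g_T^n(\theta u)$ can be extended to $[0,y_{\max}]$ as a $C^1$ function with negative derivative and end values $a$ and $-b$, without going below $g_H^n$.

Both pairs are admissible with reserve $\theta$. In both cases $\min\{g_H^n(y),g_T^n(z)\}$ converges to (\ref{eq:step}), locally uniformly away from the surfaces $\{y=1\}$ and $\{y<1,\ z=\theta\}$.

We claim that, for all large $n$, every solution from $\Sigma$ next meets $y=1$ in a transversal downward crossing, and then in a transversal upward crossing at a point of $\Sigma$, all before time $t_*+1$.

Suppose not, and take counterexamples with $n\to\infty$. They are uniformly bounded and uniformly Lipschitz on $[0,t_*+1]$, so a subsequence converges uniformly. By (\ref{eq:sys}), the components $y$ and $z$ converge in $C^1$. The limit starts in $\Sigma$ and satisfies the last two equations of (\ref{eq:sys}). It satisfies the first equation, with (\ref{eq:step}), whenever it is off the two surfaces.

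The derivatives $\dot y$ and $\dot z$ are continuous functions of the state and do not involve $g$. By the previous subsection, applied one phase at a time, the limit meets each surface transversally and leaves it at once. It is therefore the three-phase solution described there. By $C^1$ convergence, the approximating solutions have the same sequence of transversal crossings, and they return to the relative interior of $\Sigma$. This contradiction proves the claim.

For large $n$, the return map is thus a continuous map of the rectangle $\Sigma$ into itself. Brouwer's theorem gives a fixed point, that is, a nonconstant periodic solution.

\subsection{Small outbreaks}
Start from $(\varepsilon,0,0)$. Until $y$ first reaches $1-1/n$, we also have $z<1-1/n$, and so $a-1/n\le g\le a$. For fixed $n$, this takes a time that tends to infinity as $\varepsilon\to0$. The ratio $u=y/x$ satisfies $\dot u=\phi-(\phi+g)u$ and $u(0)=0$. Hence, for $\varepsilon$ small enough in terms of $n$, we have $x=1+a/\phi+O(1/n)$ at that time.

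Then $\dot y=a+O(1/n)$, so $y$ reaches $1$ after a further time $O(1/n)$. Meanwhile $x$ changes by $O(1/n)$, and $z$ stays below $1$. Since $m<1+a/\phi<M$, the solution enters $\Sigma$ when $n$ is large.

From then on it returns to $\Sigma$ at intervals of length at most $t_*+1$, so $\ln x$ is bounded. The solution is bounded above uniformly in $n$, so $z<\theta y_{\max}$ for large $n$. Between two returns, $x$ falls from at least $m$ to less than $1$. Since $\dot x\ge-bx$, each such interval contributes at least $(m-1)/b$ to $\int x$. This proves (\ref{eq:avg}).

\subsection{The rules of type (A) used alone}
The hospital rule alone is covered by Lemma \ref{lem:energy}. For the ICU rule alone, divide $x,y,z$ by $\theta n$. By (\ref{eq:typeA}), the growth rate is then a nonincreasing function $g(z)\le a$ that equals $-(\ln z)/n$ on $[1/n,n]$. The characteristic polynomial at $(1,1,1)$ is $\zeta(\zeta+\phi)(\zeta+\tau)+\phi\tau/n$, which is Hurwitz when $1/n<\phi+\tau$. It remains to prove that all solutions converge.

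Put $A(\alpha)=(1+\alpha/\phi)(1+\alpha/\tau)$. For $\alpha\ge0$, every solution has the following two properties.
\begin{enumerate}
\item[(i)] If $\limsup g\le\alpha$, then the upper limits of $x,y,z$ are at most $A(\alpha)$.
\item[(ii)] If $\liminf g\ge-\alpha$ and $\alpha<\min\{\phi,\tau\}$, then their lower limits are at least $A(-\alpha)$.
\end{enumerate}
Indeed, the ratios $u=y/x$ and $v=z/x$ satisfy
\[
\dot u=\phi-(\phi+g)u,\qquad \dot v=\tau u-(\tau+g)v .
\]
In case (i), this gives $\liminf v\ge1/A(\alpha)$. For $B>A(\alpha)$ and large $t$, the inequality $x\ge B$ then keeps $z$ above a constant greater than $1$, so $x$ decays exponentially. Hence $x\le B$ eventually. In case (ii), $\limsup v\le1/A(-\alpha)$. For $0<B<A(-\alpha)$ and large $t$, the inequality $x\le B$ keeps $z$ below a constant less than $1$, so $x$ grows exponentially. Hence $x\ge B$ eventually. The bounds pass to $y$ and $z$ by (\ref{eq:sys}).

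Let $n$ be large. Property (i) with $\alpha=a$ gives $\limsup z\le A(a)<n$. Property (ii) with $\alpha=n^{-1}\ln A(a)$ then gives $\liminf z\ge1/2$. So $\delta=\limsup|\ln z|$ is bounded independently of $n$ and of the solution, and $\limsup|g|=\delta/n$. Applying (i) and (ii) with $\alpha=\delta/n$, we obtain
\[
\delta\le\max_\pm\big|\ln A(\pm\delta/n)\big|\le\frac2n\Big(\frac1\phi+\frac1\tau\Big)\delta .
\]
For large $n$ this forces $\delta=0$. Properties (i) and (ii) with $\alpha=0$ now give $(x,y,z)\to(1,1,1)$. \hfill$\square$

\end{document}
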